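# Distributed Observers for LTI Systems that Recover from Disturbances in Finite Time: The Limits of Lipschitz Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ortega, Nuño and Bobtsov proposed a distributed observer designed to converge in finite time without high gain. We determine when exactness can be regained after a transient disturbance. The plant is linear time-invariant and jointly observable, the links have known constant delays, and the nodes run arbitrary finite-dimensional, locally Lipschitz differential equations. Exact recovery is possible if and only if an explicit subspace, of dimension $\kappa$, is trivial. It is impossible when the graph is just a directed path and there are fewer outputs than states. It is possible at every node when the graph has a closed Hamiltonian walk and a delayed link. For $\kappa>0$ we find the smallest worst-case error left $T$ seconds after the disturbance ends, for any $T$ above a threshold set by the delays. Among bounded-state, uniformly Lipschitz observers of order $d>\kappa$ and gain $L$, it is $\exp(-(T_*+o(1))\,dL)$ as $dL\to\infty$, with $T_*$ given in closed form.

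## I. Introduction

This paper concerns distributed state estimation, in which the nodes of a directed graph each measure part of the output of a linear time-invariant (LTI) plant and cooperate to reconstruct its state. Asymptotic solutions are well developed [2], [3]. Ortega, Nuño and Bobtsov [1] aim at a *finite convergence time* (FCT). They pass parameter estimates along a Hamiltonian walk, avoid the fractional powers used in [4], and argue that the scheme tolerates disturbances and delays.

The robustness claimed in [1] is input-to-state stability, under which the effect of a transient disturbance fades asymptotically. The natural strengthening is that the estimate becomes exact *again* once the disturbance has ended. Following [5], we call this property *alertness*. We ask whether any observer that, like that of [1], consists of Lipschitz differential equations can be alert, and how close it can come otherwise. For known constant delays we obtain three results.

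**R1.** An alert Lipschitz observer exists if and only if the subspace $\mathcal K$ in (4) is trivial (Proposition 1). The negative part covers nonlinear time-varying observers of every finite order. It needs only arbitrarily small smooth sensor disturbances, and it allows the recovery time to depend on the disturbance.

**R2.** When $\mathcal K$ is nontrivial, we find the exact exponent of the best residual error for bounded-state, uniformly Lipschitz observers (Proposition 2). Once the order exceeds $\dim\mathcal K$, order and gain enter the exponent only through their product. A linear periodic observer attains it.

**R3.** Time-invariant linear observers fall far short. At a fixed gain the optimal exponent is linear in the order, whereas for stable LTI observers it grows at most like the square root of the order (Proposition 3).

These results relate to earlier work as follows.

**C1.** Known designs that can become exact repeatedly use non-Lipschitz feedback [4], resets [6], [7], or stored past signals [5], [8], [9]. The loss of alertness of one particular FCT estimator is pointed out in [5], where it is cured with a delay. We show that the loss is unavoidable in the whole Lipschitz class, and we identify where in a network the delays must be to prevent it. The cancellation behind our positive result is that of Engel and Kreisselmeier [9].

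**C2.** The kernel-based distributed observer of [10] is exact after a fixed time in the absence of perturbations and has error bounds in their presence. There, as in [1] and [4], delays are something to be tolerated. Here they decide solvability.

**C3.** A Lipschitz vector field has no finite-time stable equilibrium [11]. This does not settle our question, because an estimate is only an output of the observer. It can become exact while the observer state keeps moving, as it does in [10].

**C4.** Our quantitative lower bound counts separated trajectories, as in the theory of estimation entropy [12]. The view of forgetting as a resource goes back to Landauer [13]. We know of no earlier version of R1 or R2, even for a single node.

Section II formulates the problem and Section III gives two reductions of the network. The main results are in Section IV. Sections V and VI contain a discussion and examples, and the Appendix proves the bound for LTI observers.

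## II. Problem Formulation and Classification of the Nodes

### A. The recovery problem

Consider the plant
$$
\dot x=Ax+w,\qquad y_i=C_ix+v_i,\qquad i=1,\dots,N, \tag{1}
$$
with $x\in\mathbb R^n$, $y=\operatorname{col}(y_i)\in\mathbb R^m$, $C=\operatorname{col}(C_i)$, and piecewise continuous disturbances $w,v$. We write $\|y\|:=\max_i\sup_{t\ge0}|y_i(t)|$, and likewise $\|v\|$.

The sensors are the nodes of a directed graph $\mathcal G$. The arc $j\to i$ has a known constant delay $\tau_{ji}\ge0$. Self-loops are allowed and model local buffers. The state is to be reconstructed at node $N$, the *root*.

**Assumption 1.** The pair $(C,A)$ is observable, and every node has a walk to the root.

This assumption is in force throughout. Its second part holds if $\mathcal G$ has a Hamiltonian walk, that is, a walk through all nodes, ending at $N$.

**Definition 1.** A *Lipschitz observer* consists of finitely many equations
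$$
\dot z_i=f_i(t,z_i,y_i,u_i),\qquad \mu=g_\mu(t,z_i,y_i,u_i),\qquad \hat x=h(t,z_N,y_N,u_N). \tag{2}
$$
Here $z_i$ is the finite-dimensional state of node $i$, with a fixed initial value. Each $\mu$ is a vector message sent by node $i$ on one of its arcs. The vector $u_i$ collects the delayed messages that reach $i$, and messages are zero at negative times. We require that:

- the maps are Borel and, on every bounded set of arguments, bounded and Lipschitz in $(z_i,y_i,u_i)$;
- the messages form no algebraic loop through arcs of zero delay;
- solutions exist for all $t\ge0$ for every piecewise continuous $y$.

The observer of [1], including its clipping function, has this form.

**Definition 2.** An observer is *alert* if, for every $x(0)$ and all $w,v$ that vanish after some time, $\hat x(t)=x(t)$ for all sufficiently large $t$.

Given a window length $T$, we say that $y$ is *clean at $t\ge T$ with state $\xi$* if
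$$
y(s)=Ce^{A(s-t)}\xi,\qquad t-T<s\le t. \tag{3}
$$
If $w$ and $v$ vanish on this window, then (3) holds with $\xi=x(t)$.

### B. Echo nodes and plain nodes

Node $i$ is an *echo node* if it has two walks to the root with different total delays. For each echo node we fix two such walks, with delays $a_i<a_i'$. Otherwise $i$ is a *plain node*, and $\delta_i$ denotes the common delay of its walks to the root. The empty walk counts as a walk from $N$ to $N$. The two sets of nodes are denoted by $\mathcal E$ and $\mathcal P$, and $\bar\tau$ is the largest of all the $a_i'$ and $\delta_i$.

Concatenating walks gives two facts.

- A node with an arc into an echo node is an echo node. Hence, if $\mathcal P\ne\emptyset$, the root is plain and $\delta_N=0$.
- If $j\to i$ is an arc between plain nodes, then $\tau_{ji}=\delta_j-\delta_i$.

Let $\mathcal U_i$ be the unobservable subspace of $(C_i,A)$, and let $\mathcal U_{\mathcal E}:=\bigcap_{i\in\mathcal E}\mathcal U_i$. Empty intersections equal $\mathbb R^n$. For plain nodes put $M_i:=C_ie^{-A\delta_i}$ and $M:=\operatorname{col}(M_i)_{i\in\mathcal P}$. Define
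$$
\mathcal K:=\mathcal U_{\mathcal E}\cap\bigcap_{i\in\mathcal P}\ker M_i,\qquad \kappa:=\dim\mathcal K. \tag{4}
$$
By observability, $\kappa>0$ implies $\mathcal P\neq\emptyset$.

## III. Two Reductions of the Network

The first reduction, used for the lower bounds, shows that delays between plain nodes provide no memory.

**Lemma 1.** *Let $\mathcal P\ne\emptyset$ and $y_i\equiv0$ for $i\in\mathcal E$. Put*
$$
\zeta(t):=\operatorname{col}(z_i(t-\delta_i))_{i\in\mathcal P},\qquad \bar y(t):=\operatorname{col}(y_i(t-\delta_i))_{i\in\mathcal P},
$$
*where $z_i(s)=z_i(0)$ and $y_i(s)=0$ for $s<0$. Every Lipschitz observer satisfies*
$$
\dot\zeta=F(t,\zeta,\bar y),\qquad \hat x=H(t,\zeta,\bar y), \tag{5}
$$
*for some Borel maps $F,H$ that, on bounded sets, are bounded and Lipschitz in $(\zeta,\bar y)$.*

*Proof.* Echo nodes receive messages only from echo nodes. Their messages are therefore fixed, locally bounded functions of time.

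Extend $f_i$ and $g_\mu$ by zero to negative times, and evaluate the equations of each plain node $i$ at time $t-\delta_i$. A message $\mu$ from a plain node $j$ enters them as $\mu(t-\delta_i-\tau_{ji})=\mu(t-\delta_j)$. This is the value produced by the shifted equations of $j$ at the same $t$, so no delay remains.

A cycle of dependencies among these messages would follow a closed walk of plain nodes. Its delays telescope to zero, so it would be an algebraic loop. Hence finitely many substitutions eliminate all the messages. ∎

We will test observers with measurements of the form
$$
y_i(s)=C_ie^{As}\vartheta(s+\delta_i)\quad(i\in\mathcal P),\qquad y_i\equiv0\quad(i\in\mathcal E), \tag{6}
$$
where $\vartheta:[0,\infty)\to\mathcal U_{\mathcal E}$. In the language of [1], the unknown parameter is now allowed to move. For these signals,
$$
\bar y(t)=Me^{At}\vartheta(t),\qquad t\ge\bar\tau, \tag{7}
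$$
and $\zeta(t)$ and $\hat x(t)$ depend only on the restriction of $\vartheta$ to $[0,t]$.

The second reduction, used for the constructions, shows that the root can always recover the state modulo $\mathcal K$.

**Lemma 2.** *There are a matrix $Q_0$ with $\ker Q_0=\mathcal K$ and an LTI network of the form (2) that delivers to the root a signal $q_0$ with the following property. If $T>\bar\tau$ and $y$ is clean at $t$ with state $\xi$, then $q_0(t)=Q_0\xi$, whatever the initial state of the network. The network has exponentially stable filters at the echo nodes and no states at the plain nodes.*

*Proof.* Each plain node has $y_i$ relayed to the root, which obtains $y_i(t-\delta_i)=M_i\xi$. Every hop is a separate message, so no algebraic loop arises.

For an echo node $i$, choose a surjective matrix $\Pi$ with kernel $\mathcal U_i$. Write $\Pi A=\bar A\Pi$ and $C_i=\bar C\Pi$, so that $(\bar C,\bar A)$ is observable. For $\lambda>|\bar A|$ use the classical Gramian gain
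$$
W:=\int_0^\infty e^{-(\bar A+\lambda I)^\top s}\bar C^\top\bar Ce^{-(\bar A+\lambda I)s}\,ds>0,\qquad \Lambda:=\bar A-W^{-1}\bar C^\top\bar C .
$$
The derivative of $|\eta|_W^2:=\eta^\top W\eta$ is $|\bar C\eta|^2$ along $\dot\eta=(\bar A+\lambda I)\eta$. It is $-|\bar C\eta|^2$ along $\dot\eta=(\Lambda+\lambda I)\eta$. Thus $\Lambda$ is Hurwitz. With $\gamma:=a_i'-a_i>0$, observability gives
$$
|e^{\Lambda\gamma}\eta|_W\le e^{-\lambda\gamma}|\eta|_W<|e^{\bar A\gamma}\eta|_W,\qquad\eta\ne0 .
$$
Hence $e^{\bar A\gamma}-e^{\Lambda\gamma}$ is invertible.

Node $i$ runs $\dot z_i=\Lambda z_i+W^{-1}\bar C^\top y_i$ and has $z_i$ relayed along both of its walks. On the clean window, $z_i(s)-\Pi e^{A(s-t)}\xi$ solves $\dot\eta=\Lambda\eta$. As in [9], this error cancels in the combination
$$
z_i(t-a_i)-e^{\Lambda\gamma}z_i(t-a_i')=(e^{\bar A\gamma}-e^{\Lambda\gamma})e^{-\bar Aa_i'}\Pi\,\xi .
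$$
The matrix on the right has kernel $\mathcal U_i$. Stacking the signals of all nodes gives $q_0$. ∎

## IV. Main Results

### A. When exact recovery is possible

**Proposition 1.** *An alert Lipschitz observer exists if and only if $\kappa=0$. More precisely:*

*(a) If $\kappa=0$, there is an LTI observer with exponentially stable filters such that, for every $T>\bar\tau$, we have $\hat x(t)=x(t)$ whenever $t\ge T$ and $w,v$ vanish on $(t-T,t]$.*

*(b) Let $\kappa>0$. For every Lipschitz observer and every $\beta>0$, there are an initial state $x(0)$ and a $C^\infty$ disturbance $v$ of bounded support with $\|v\|<\beta$ such that, with $w=0$, we have $\hat x(t)\ne x(t)$ for arbitrarily large $t$.*

*Proof.* For (a), apply a left inverse of $Q_0$ to $q_0$.

For (b), suppose that some observer becomes exact for all such $x(0)$ and $v$. We show that each recovery leaves $\kappa$ more real numbers stored in $\zeta$.

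A *$k$-family* consists of a closed ball $B\subset\mathbb R^{k\kappa}$ of positive radius, a time $t_k\ge\bar\tau$, and smooth paths $\vartheta_p:[0,\infty)\to\mathcal U_{\mathcal E}$, affine in $p\in B$, with three properties.

1. For $t\ge t_k$, the path $\vartheta_p(t)$ equals a constant $\theta(p)$.
2. The disturbance given by $v_i(s)=C_ie^{As}[\vartheta_p(s+\delta_i)-\theta(p)]$ on $\mathcal P$, and by $v_i=0$ on $\mathcal E$, satisfies $\|v\|<\beta$.
3. For some $c>0$, the responses to (6) satisfy $|\zeta_p(t_k)-\zeta_{p'}(t_k)|\ge c|p-p'|$ for all $p,p'\in B$.

Since $\theta(p)\in\mathcal U_{\mathcal E}$, the signal (6) is the output of (1) for $x(0)=\theta(p)$, $w=0$ and the disturbance in property 2. This disturbance is smooth and has bounded support.

The single path $\vartheta\equiv0$, with $t_0=\bar\tau$, is a $0$-family. We now turn a $k$-family into a $(k+1)$-family. The symbol $\Delta$ denotes the difference between two members of a family.

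*Step 1: a fast transition preserves the stored data.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $p\in B$ and $\theta\in\mathcal U_{\mathcal E}$ with $|\theta-\theta(p)|\le1$, put
$$
\vartheta_{p,\theta}(t):=\vartheta_p(t)+\chi\Big(\frac{t-t_k}{\eta}\Big)\,[\theta-\theta(p)].
$$
The states $\zeta_p(t_k)$ lie in a compact set, and the inputs are uniformly bounded on $[t_k,t_k+1]$. So for small $\eta>0$, the solutions on $[t_k,t_k+\eta]$ stay in a bounded set independent of $\eta$. Gronwall's inequality in reverse time, together with (7), gives
$$
c|\Delta p|\le|\Delta\zeta(t_k)|\le c_1\big(|\Delta\zeta(t_k+\eta)|+\eta|\Delta p|+\eta|\Delta\theta|\big),
$$
with $c_1$ independent of $\eta$. Fix a small $\eta$ with $c_1\eta\le c/2$. Then
$$
|\Delta p|\le c_2\big(|\Delta\zeta(t_k+\eta)|+|\Delta\theta|\big). \tag{8}
$$

*Step 2: a common recovery time.* Let $X$ be the set of pairs $(p,\theta)$ such that $p$ is interior to $B$, $|\theta-\theta(p)|<1$, and the disturbance associated with $\vartheta_{p,\theta}$ and $x(0)=\theta$ has norm less than $\beta$. This disturbance is affine in $(p,\theta)$ and supported in $[0,t_k+\eta]$. Hence $X$ is open in $\mathbb R^{k\kappa}\times\mathcal U_{\mathcal E}$. It is nonempty, as the choice $\theta=\theta(p)$ shows.

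For integers $\nu>t_k+\eta$, let $X_\nu$ be the set of pairs in $X$ for which $\hat x(t)=e^{At}\theta$ for all $t\ge\nu$. These sets are closed in $X$ by continuous dependence on parameters, and they cover $X$ by hypothesis. By Baire's theorem, some $X_\nu$ has an interior point $(p^0,\theta^0)$. Put $t_{k+1}:=\nu$.

*Step 3: the new data are stored as well.* Let the columns of $V$ be an orthonormal basis of $\mathcal K$. Restrict to
$$
\theta=\theta^0+e^{-A\nu}Vq,\qquad q\in\mathbb R^\kappa .
$$
This vector lies in $\mathcal U_{\mathcal E}$, because that subspace is $A$-invariant and contains $\mathcal K$. Let $(p,q)$ range over a closed ball around $(p^0,0)$ so small that $(p,\theta)\in X_\nu$. Properties 1 and 2 then hold.

Since $MV=0$, the input $\bar y(\nu)=Me^{A\nu}\theta^0$ is the same for all members. Exactness at time $\nu$ and the Lipschitz property of $H$ yield
$$
|\Delta q|=|\Delta\hat x(\nu)|\le c_3|\Delta\zeta(\nu)| .
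$$
On $[t_k+\eta,\nu]$ the input depends only on $q$, and the solutions lie in a bounded set. Gronwall's inequality in reverse time gives
$$
|\Delta\zeta(t_k+\eta)|\le c_4\big(|\Delta\zeta(\nu)|+|\Delta q|\big).
$$
Combined with (8), these estimates give $|\Delta p|+|\Delta q|\le c_5|\Delta\zeta(\nu)|$, which is property 3.

Thus $k$-families exist for every $k$. Each provides a continuous injection of a ball of $\mathbb R^{k\kappa}$ into the state space of (5). Invariance of domain gives $k\kappa\le\dim\zeta$ for every $k$, a contradiction. ∎

The open and closed walks considered in [1] therefore behave very differently.

**Corollary 1.** *(a) Let $m<n$. If $\mathcal G$ consists only of the path $1\to\dots\to N$, with arbitrary delays, then no Lipschitz observer is alert. The same holds on every graph whose delays are all zero.*

*(b) If $\mathcal G$ has a closed Hamiltonian walk and some arc has a positive delay, then an LTI observer recovers the full state exactly at every node, within a fixed time after the disturbances end.*

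*Proof.* In (a) all nodes are plain, so $\kappa\ge n-m>0$. In (b), take any node as the root. Some closed walk passes through it and through the delayed arc. Appending this closed walk to a walk to the root increases the delay. Thus all nodes are echo nodes and $\kappa=0$. Run the resulting $N$ observers in parallel. ∎

### B. The smallest residual error

From now on let $\kappa>0$ and $T>\bar\tau$. The *residual* of an observer is
$$
\varepsilon:=\sup\big\{|\hat x(t)-\xi|:\ t\ge T,\ \|y\|\le1,\ y\text{ is clean at }t\text{ with state }\xi\big\}.
$$
For measurements of unit size, this is the worst error left after $T$ seconds without disturbances.

**Definition 3.** A Lipschitz observer belongs to $\mathcal O(d,L)$ if $\dim\zeta\le d$ in (5), and there are a norm on the $\zeta$-space, a bounded set $Z$ and a constant $G>0$ with the following property. Whenever $\|y\|\le1$, the solution of (5) stays in $Z$, and for all $t$ the maps $F(t,\cdot,\bar y(t))$ and $H(t,\cdot,\bar y(t))$ are Lipschitz on $Z$ with constants $L$ and $G$, respectively.

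We call $d$ the *order* and $L$ the *gain*. For a linear observer, $L$ bounds the norm of the state matrix of (5). No limit is placed on $G$, on the size of $Z$, on the message dimensions, or on the number of states at the echo nodes.

For each plain node $i$, consider the part of $\mathcal K$ that all sensors with a smaller delay fail to observe:
$$
\mathcal K_i:=\mathcal K\cap\bigcap_{j\in\mathcal P:\ \delta_j<\delta_i}\mathcal U_j,\qquad\kappa_i:=\dim\mathcal K_i .
$$
Nested intersections of this kind underlie the multisensor decomposition of [3]. Here they are taken from the root outwards. Define
$$
T_*:=\min_{i\in\mathcal P:\ \kappa_i>0}\frac{T-\delta_i}{\kappa_i},\qquad \frac1\rho:=\max_i\ \max_{-T-\bar\tau\le s\le0}|C_ie^{As}| . \tag{9}
$$
Since $\kappa_N=\kappa$, we have $0<T_*\le T/\kappa$. Equality holds when there are no delays.

**Proposition 2.** *Let $\kappa>0$ and $T>\bar\tau$.*

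*(a) Every observer in $\mathcal O(d,L)$ satisfies*
$$
\varepsilon\ge\frac\rho2\,e^{-dLT_*}.
$$

*(b) For each $\sigma\in(0,T_*/(\kappa+1)]$ there is a constant $c_\sigma$, independent of $d$ and $L$, with the following property. For all $d>\kappa$ and $L>0$, some linear periodic observer in $\mathcal O(d,L)$ satisfies*
$$
\varepsilon\le\frac{c_\sigma}{e^{dL(T_*-\sigma)}-1}.
$$

*Consequently, the infimum $\varepsilon_*(d,L)$ of the residual over $\mathcal O(d,L)$ obeys*
$$
\frac{\ln(1/\varepsilon_*(d,L))}{dL}\to T_*\qquad\text{as }dL\to\infty\text{ with }d>\kappa .
$$

The limit follows from (a) and (b), because $\sigma$ can be taken arbitrarily small. The two parts are proved in the next two subsections.

### C. The lower bound

*Proof of Proposition 2(a).* We may assume $\varepsilon<\infty$. Let $i$ attain the minimum in (9), and fix $a>2\varepsilon$. In the closed ball of radius $\rho$ in $\mathcal K_i$, choose a maximal set $\Xi$ with pairwise distances at least $a$. The balls of radius $a$ around its points cover that ball, so
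$$
|\Xi|\ge(\rho/a)^{\kappa_i}. \tag{10}
$$
Put $t_j:=\bar\tau+j(T-\delta_i)$. For each sequence $(\xi_1,\dots,\xi_k)\in\Xi^k$, apply (6) with $\vartheta(t)=e^{-At_j}\xi_j$ on $(t_{j-1},t_j]$, and with $\vartheta=0$ elsewhere. A plain node $l$ then measures
$$
y_l(s)=C_le^{A(s-t_j)}\xi_j,\qquad t_{j-1}-\delta_l<s\le t_j-\delta_l . \tag{11}
$$
The choice of $\rho$ ensures $\|y\|\le1$.

We claim that
$$
|H(t_j,\zeta(t_j),0)-\xi_j|\le\varepsilon,\qquad j=1,\dots,k. \tag{12}
$$
Fix $j$ and modify $y$ by extending formula (11) up to $s=t_j$. This keeps $\|y\|\le1$. It does not change $\bar y$ on $[0,t_j]$, so it does not change $\hat x(t_j)$. The modified signal is clean at $t_j\ge T$ with state $\xi_j$, for two reasons.

- For plain nodes with $\delta_l\ge\delta_i$, we have $t_{j-1}-\delta_l\le t_j-T$.
- For every other node $l$ we have $\mathcal K_i\subset\mathcal U_l$, so both sides of (3) vanish in that component.

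Hence $|\hat x(t_j)-\xi_j|\le\varepsilon$. Since $\bar y(t_j)=M\xi_j=0$, this proves (12).

Now take two different sequences, and let $j$ be the last index at which they differ. By (12), their states at $t_j$ are at least $(a-2\varepsilon)/G$ apart in the norm of Definition 3. Their inputs agree on $(t_j,t_k]$. By Gronwall's inequality in reverse time, their states at $t_k$ are therefore at least
$$
r_k:=\frac{a-2\varepsilon}{G}\,e^{-kL(T-\delta_i)}
$$
apart.

All $|\Xi|^k$ final states lie in $Z$, hence in a ball whose radius $R$ does not depend on $k$. Comparing volumes gives
$$
|\Xi|^k\le(1+2R/r_k)^d .
$$
Take $k$-th roots and let $k\to\infty$. The constants $R$ and $G$ disappear, leaving $|\Xi|\le e^{dL(T-\delta_i)}$. With (10), this gives $a\ge\rho e^{-dLT_*}$. Finally, let $a\downarrow2\varepsilon$. ∎

### D. An observer that attains the exponent

By Lemma 2, the root lacks only $\kappa$ linear functionals of the state. We first choose them so that sensors with long delays are needed for as few of them as possible.

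**Lemma 3.** *There are plain nodes $i_l$, real numbers $\lambda_l$ and row vectors $c_l$, for $l=1,\dots,\kappa$, such that the rows*
$$
\phi_l:=c_lM_{i_l}(\lambda_lI+A)^{-1}
$$
*have no common nonzero null vector in $\mathcal K$, and*
$$
\delta_{i_\kappa}\le\dots\le\delta_{i_1},\qquad lT_*\le T-\delta_{i_l}. \tag{13}
$$

*Proof.* Proceed from $l=\kappa$ down to $l=1$. Suppose that $\mathcal K':=\mathcal K\cap\bigcap_{j>l}\ker\phi_j$ has dimension $l$. Since $\mathcal K'\subset\mathcal U_{\mathcal E}$, observability provides a plain node $i$ with $\mathcal K'\not\subset\mathcal U_i$. Let $i_l$ be such a node with the smallest delay.

Then $\mathcal K'\subset\mathcal K_{i_l}$. So $\kappa_{i_l}\ge l$, and (9) gives $lT_*\le T-\delta_{i_l}$. As $l$ decreases, $\mathcal K'$ shrinks, so the chosen delays cannot decrease.

Pick $\xi\in\mathcal K'\setminus\mathcal U_{i_l}$. The pair $(M_{i_l},A)$ also has unobservable subspace $\mathcal U_{i_l}$. Hence the rational function $M_{i_l}(\lambda I+A)^{-1}\xi$ is not identically zero. Choose $\lambda_l$ and $c_l$ so that $\phi_l\xi\ne0$. Then $\mathcal K'\cap\ker\phi_l$ has dimension $l-1$. ∎

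The observer uses $d$ scalar registers at the root, all leaking at rate $L$. Every $S:=T_*-\sigma$ seconds a new computation starts on the next register in cyclic order. Each computation supplies $\phi_\kappa x,\dots,\phi_1x$ in turn, so that it uses the most delayed sensors last.

*Proof of Proposition 2(b).* Run the network of Lemma 2, which makes $q_0$ and $\bar y$ available at the root.

*Step 1: one computation.* Put $\alpha_l:=(\kappa-l)T_*$, and call $[\alpha_l,\alpha_l+T_*)$ *stage $l$*. We construct a piecewise continuous row vector $b(t)=(b_i(t))_{i\in\mathcal P}$ that vanishes outside $[0,\kappa T_*)$. Let $\psi$ solve
$$
\dot\psi=-\psi A+b(t)M,\quad\psi(0)=0,\qquad\text{so that}\quad\psi(t)=\int_0^tb(s)Me^{A(s-t)}ds. \tag{14}
$$
We require two properties.

- During stage $l$, $b_i=0$ unless $\delta_i\le\delta_{i_l}$.
- On $J_l:=[\alpha_l+\sigma,\alpha_l+T_*)$, we have $\psi(t)=e^{\lambda_lt}\phi_l$.

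With the inputs allowed in stage $l$, the controllable subspace $\mathcal R_l$ of (14) is the span of the rows of $M_iA^j$, for $j\ge0$ and $\delta_i\le\delta_{i_l}$. It contains $\phi_l$. By (13), $\mathcal R_\kappa\subset\dots\subset\mathcal R_1$, so $\mathcal R_l$ also contains $\psi(\alpha_l)$.

Use the interval $[\alpha_l,\alpha_l+\sigma)$ to steer $\psi$ to $e^{\lambda_l(\alpha_l+\sigma)}\phi_l$. On $J_l$, set $b_{i_l}(t)=e^{\lambda_lt}c_l$ and set the other blocks to zero. Since $\phi_l(\lambda_lI+A)=c_lM_{i_l}$, this keeps $\psi(t)=e^{\lambda_lt}\phi_l$. The function $b$ depends on neither $d$ nor $L$.

*Step 2: the registers.* For $j\in\mathbb Z/d\mathbb Z$, the root runs
$$
\dot\zeta_j=-L\zeta_j+\sum_{k\equiv j\ (\mathrm{mod}\ d)}e^{-L(t-kS)}\,b(t-kS)\,\bar y(t),\qquad\zeta_j(0)=0. \tag{15}
$$
The assumptions $d\ge\kappa+1$ and $\sigma\le T_*/(\kappa+1)$ give $\kappa T_*\le dS$. Thus computations that share a register do not overlap.

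The interval $J_l$ has length $S$. So for each $t$ and $l$ there is exactly one integer $k$ with $t-kS\in J_l$. Using this $k$, set
$$
q_l(t):=e^{(L-\lambda_l)(t-kS)}\,\zeta_{k\bmod d}(t).
$$
By Lemmas 2 and 3, the matrix $Q:=\operatorname{col}(Q_0,\phi_1,\dots,\phi_\kappa)$ has a left inverse $Q^\dagger$. The estimate is
$$
\hat x:=Q^\dagger\operatorname{col}(q_0,q_1,\dots,q_\kappa).
$$
All coefficients are bounded and $dS$-periodic. The only states at plain nodes are those of (15), whose state matrix is $-LI_d$. Hence the observer belongs to $\mathcal O(d,L)$.

*Step 3: the residual.* Let $\|y\|\le1$, and let $y$ be clean at $t$ with state $\xi$. Fix $l$, take $k$ as above, and put $I_{k'}:=\int_0^tb(s-k'S)\bar y(s)\,ds$. We have $I_{k'}=0$ for $k'\ge k+d$. Solving (15) therefore gives
$$
e^{L(t-kS)}\zeta_{k\bmod d}(t)=I_k+\sum_{\nu\ge1}e^{-\nu dLS}I_{k-\nu d}. \tag{16}
$$

The current computation started at $kS>t-\kappa T_*\ge0$. In its stage $j$ it reads $y_i(s-\delta_i)$ only for $s\ge kS+\alpha_j$ and $\delta_i\le\delta_{i_j}$. By (13),
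$$
s-\delta_i>t-\kappa T_*+\alpha_j-\delta_{i_j}=t-jT_*-\delta_{i_j}\ge t-T .
$$
So it uses only clean data, and (14) gives
$$
I_k=\psi(t-kS)\xi=e^{\lambda_l(t-kS)}\phi_l\xi .
$$
Every $I_{k'}$ is bounded by $\sqrt N\int|b|$. It follows from (16) that
$$
|q_l(t)-\phi_l\xi|\le\frac{e^{|\lambda_l|T}\sqrt N\int|b|}{e^{dLS}-1}.
$$
Since $q_0(t)=Q_0\xi$, applying $Q^\dagger$ completes the proof. ∎

## V. Discussion and Extensions

### A. Discussion

**D1.** Order can replace gain entirely. For any fixed $L>0$, the residual of (15) decreases exponentially in $d$ while all coefficients stay bounded. By (16), the gain from bounded measurement noise to $\hat x$ also stays bounded as $dL\to\infty$. If $L$ grows, however, the readout contains factors of size up to a constant times $e^{LT}$. We do not determine the best exponent as $L\to\infty$ under an additional bound on those factors.

**D2.** The failure to forget already affects the cascade in the May 2020 version of [1]. There the transient error of the first node disturbs the second, and the analysis sets this term to zero because it vanishes in finite time.

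To see that the term matters, take $A=0$, $C_1=[1\ \ 0]$, $C_2=[1\ \ 1]$, $x(0)=\operatorname{col}(1,0)$ and zero initial estimates. In the notation of [1], the filter $Y_2$ is driven by $1-\hat\theta^{(1)}_{\tt FCT}$, which is positive before $t_1^c$ and zero afterwards. Hence $Y_2$, $\hat\theta^{(2)}$ and $\hat x^{(2)}$ are positive for all $t>0$, although $x^{(2)}=0$. In this example, starting the second node at the known time $t_1^c$ restores FCT. Proposition 1 shows that, when $\kappa>0$, no Lipschitz redesign handles all transients of unknown duration.

**D3.** The lower bounds use sensor disturbances, and we do not claim them when only $w$ is present. They do not apply to resets, sampled computation or non-Lipschitz feedback. The constructions handle both $w$ and $v$, but they require exact knowledge of $A$, $C$ and the delays.

### B. Time-invariant observers

One might try to approach exact recovery by replacing the delay in [8] or [9] with a rational approximation of high order. The following result, proved in the Appendix, limits every such attempt.

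**Proposition 3.** *Let $\kappa>0$ and $T>\bar\tau$. Suppose that (5) is LTI, has order $d\ge1$ and zero initial state, and has a Hurwitz state matrix of spectral radius at most $L$. Then, with $r:=L+\sqrt{2dL/T}$,*
$$
\varepsilon\ge\frac{\rho}{1+c\,r\exp\big(LT+2\sqrt{2dLT}\big)},
$$
*where $c$ depends only on $n$, $m$ and $T$.*

For fixed $L$, such an LTI observer therefore needs $\Omega(\ln^2(1/\varepsilon))$ states to reach residual $\varepsilon$. By Proposition 2, the optimal number in $\mathcal O(d,L)$ is $(1+o(1))\ln(1/\varepsilon)/(LT_*)$.

## VI. Examples

**The example of [1].** This observable plant has six states, with $\dot x_1=-x_1$ and $\dot x_4=-x_4$. Its outputs are
$$
y_1=\operatorname{col}(x_1+2x_4,\ 2x_1+x_4),\qquad y_2=2x_1+5x_3+3x_6 .
$$
The graph is the single arc $1\to2$. For every delay $\tau$ on this arc,
$$
\mathcal K=\{x:\ x_1=x_4=0,\ 5x_3+3x_6=0\},\qquad\kappa=3 .
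$$
So no Lipschitz observer is alert. Since $\mathcal K\subset\mathcal U_1$, observability gives $\mathcal K\cap\mathcal U_2=\{0\}$, and therefore $T_*=T/3$. For $T>\tau$ and $d>3$, the optimal residual is $\exp(-(1+o(1))\,dLT/3)$.

A buffer at node 1 leaves $\mathcal K$ unchanged and so does not make exact recovery possible. By contrast, add a return arc $2\to1$ such that the round trip has delay $\gamma>0$. Both nodes become echo nodes, and recovery at node 2 is exact for every $T>\tau+\gamma$.

**A delayed sensor as the bottleneck.** Let the plant consist of two decoupled integrator chains, of lengths four and two. Node 1 measures the output of the first chain, and node 2 that of the second. The only arc is $1\to2$, with delay $\tau\in(0,T)$. Then $\kappa_2=4$ and $\kappa_1=3$, so
$$
T_*=\min\Big\{\frac T4,\ \frac{T-\tau}3\Big\}.
$$
The delay costs nothing in the exponent while $\tau\le T/4$. Beyond that value, the delayed sensor determines the exponent.

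## Appendix: Proof of Proposition 3

Write (5) as $\dot\zeta=F_0\zeta+B_0\bar y$, $\hat x=H_0\zeta+D_0\bar y$. Let $g(t)$ be any entry of $H_0e^{F_0t}B_0$.

An input $\bar y$ supported in $[\bar\tau,t-T]$ comes from a measurement that is clean at $t$ with state $0$. Choose one component of this input to be $\operatorname{sign}g(t-s)$, set the others to zero, and let $t\to\infty$. This gives $\int_T^\infty|g|\le\varepsilon$.

The Laplace transform $\hat g$ of $g(\cdot+T)$ is therefore bounded by $\varepsilon$ on the closed right half-plane. It is strictly proper, and its poles are among the eigenvalues $s_1,\dots,s_d$ of $F_0$, counted with multiplicity.

We use the standard Blaschke product argument. The function
$$
\hat g(s)\prod_{j=1}^d\frac{s-s_j}{s+\bar s_j}
$$
is analytic on the closed left half-plane, vanishes at infinity, and has modulus $|\hat g|$ on the imaginary axis. By the maximum principle it is bounded by $\varepsilon$ on that half-plane. Hence, on the whole circle $|s|=r$,
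$$
|\hat g(s)|\le\varepsilon\Big(\frac{r+L}{r-L}\Big)^d\le\varepsilon\,e^{2dL/(r-L)} .
$$
Cauchy's formula for the matrix exponential gives $g(t)=\frac1{2\pi\mathrm i}\oint_{|s|=r}e^{s(t-T)}\hat g(s)\,ds$ for all real $t$. For $0\le t\le T$ we obtain
$$
|g(t)|\le\varepsilon\,r\,e^{rT+2dL/(r-L)}=\varepsilon\,r\,e^{LT+2\sqrt{2dLT}}. \tag{17}
$$

Finally, take $\xi\in\mathcal K$ with $|\xi|=\rho$. Let $y$ be given by (3) on $(t-T,t]$ and be zero elsewhere. Then $\|y\|\le1$, the echo nodes measure zero, $\bar y(t)=M\xi=0$, and $\bar y$ vanishes up to time $t-T$. By (17),
$$
\rho-\varepsilon\le|\hat x(t)|\le c\,\varepsilon\,r\,e^{LT+2\sqrt{2dLT}},
$$
which is the claim. ∎
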